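# How many posterior draws does a Bayesian 'sandwich' need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Rice obtain sandwich variance estimates from a loss function that depends on the data. We find the cost of removing that dependence, when the estimate is computed from $N$ independent draws from a posterior based on $n$ observations. Let $\kappa$ be the highest order of log-likelihood derivative needed to express the squared score as a linear combination. Under smoothness and Cramér-type conditions, if $3\le\kappa<\infty$, consistent estimation is possible exactly when $N/n^{\kappa-2}\to\infty$. Every such $\kappa$ occurs. However, $\kappa=\infty$ in every regression model whose log-likelihood is analytic on the real line in the linear predictor, given an intercept, at least two continuous covariates and a nonzero slope. There no polynomial number of draws suffices, even if the loss may use all the outcomes. If the loss may instead use the covariates, taken bounded with a bounded density, then binary regression with nonzero slope needs $e^{\Theta(n)}$ draws for the logit link and more than polynomially many for the probit link, while any $N\to\infty$ suffices for the $t_2$ link. Near the Cauchy location model, the best error attainable from $n^\gamma$ draws has exact order $(\log\gamma)^{-2}$.

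## 1 Introduction

When a parametric model is wrong, the posterior variance generally differs from the sampling variance of the posterior mean. In large samples the latter is given by the sandwich formula (Kleijn and van der Vaart, 2012).

Li and Rice (2024) derive a sandwich estimate from a balanced loss function, leaving the model and prior unchanged. Their loss has a lack-of-fit term computed from the observations. They point out that this takes it outside classical decision theory, and leave open how the degree and form of such dependence affect coherence and consistency.

We ask whether the dependence can be removed. A Bayes rule for a classical loss is a function of the posterior, and is usually computed from posterior draws. An analyst who has the data needs only one draw, which can be substituted into the sandwich formula. We determine how many are needed without the data.

For normal linear regression, sufficiency already suggests a negative answer. That argument does not extend: even in logistic regression, the posterior and continuous covariates can determine every outcome. The issue is how precisely the posterior must be known.

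### 1.1 Literature review: Robust variances from posterior output

Most corrections for misspecification return to the individual observations. Chernozhukov and Hong (2003), Müller (2013), Shaby (2014) and Frazier et al. (2023) use an estimate of the score variance. The infinitesimal jackknife uses each observation's log-likelihood at each draw (Giordano and Broderick, 2023; Luo and Ji, 2026). Szpiro et al. (2010) instead enlarge the model. Jewson (2026) gives a recent review.

The closest positive result is that of Yang, Wang and He (2016), whose correction for quantile regression uses only the posterior variance and the design matrix. We know of no earlier bounds on the number of draws that such corrections require.

Several of our tools are established. The first $k$ log-likelihood derivatives are asymptotically sufficient to high order within a parametric model (Michel, 1978; Suzuki, 1978). We use the same Taylor approximation, but compare distributions outside the model. The duality between moment matching and best approximation is familiar from Lepski et al. (1999). The proof of Theorem 3.3 adapts the test-function method for nonlinear differential equations (Mitidieri and Pohozaev, 2001).

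### 1.2 Manuscript outline

Section 2 defines the rules we consider and the order $\kappa$ of a model. Section 3 gives the threshold for $N$ and the general lower bound for regression. Section 4 treats examples, and Section 5 discusses limitations. Proofs and regularity conditions are in the Supplementary Material.

## 2 Classical loss functions

Let $Z_1,\dots,Z_n$ be independent with distribution $P$. The working log-likelihood is $\ell_\theta(z)$, $\theta\in\Theta\subset\mathbb R^p$, with score $\dot\ell_\theta$ and Hessian $\ddot\ell_\theta$. The prior density is $\pi$ and the posterior is $\Pi_n$.

Fix a reference distribution $P_0$, for example a member of the model. Let $\mathcal P$ contain the distributions $P$ such that

- $dP/dP_0$ is bounded away from zero and infinity;
- $E_P\ell_\theta$ has a unique maximizer $\theta_P$, interior to $\Theta$;
- $H_P=-E_P\ddot\ell_{\theta_P}$ is positive definite.

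We assume $P_0\in\mathcal P$, and write $\mathcal P_\theta=\{P\in\mathcal P:\theta_P=\theta\}$. The target is
$$V(P)=H_P^{-1}E_P(\dot\ell_{\theta_P}\dot\ell_{\theta_P}^T)H_P^{-1}.$$

To describe degrees of data dependence, we let the loss use a fixed part $A_i=a(Z_i)$ of each observation. Constant $A$ gives a classical loss. In regression, $A$ may also be the covariates or the outcome. A *rule* $\hat V$ is any measurable function of
$$D_n=(A_1,\dots,A_n,\vartheta_1,\dots,\vartheta_N),$$
where $N=N_n$ and, given the data, the $\vartheta_j$ are independent draws from $\Pi_n$. This includes the minimizer of the Monte Carlo posterior risk for any loss that uses only the $A_i$. A rule is *consistent at $P$* if $\hat V\to V(P)$ in probability under $P$.

Define
$$\mathcal J_k(\theta)=\Big\{b(A)+\sum_{1\le|\alpha|\le k}c_\alpha\,\partial_\theta^\alpha\ell_\theta(Z)\ :\ b\text{ integrable},\ c_\alpha\in\mathbb R\Big\},$$
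identifying functions that agree almost surely. The *order* $\kappa(\theta)$ is the least $k\ge2$ for which every entry of $\dot\ell_\theta\dot\ell_\theta^T$ belongs to $\mathcal J_k(\theta)$. It is infinite if there is no such $k$.

Two members $P,Q$ of $\mathcal P_\theta$ *agree to order $k$* if $E_Pf=E_Qf$ for all $f\in\mathcal J_k(\theta)$. They can still have different sandwich variances. For a contrast $\lambda\in\mathbb R^p$, put
$$d_k(P,\lambda)=\inf_{f\in\mathcal J_k(\theta_P)}E_P\big|(\lambda^TH_P^{-1}\dot\ell_{\theta_P})^2-f\big|.$$

The smoothness, moment and prior conditions RC1 of Section B are assumed throughout.

**Proposition 2.1.** *Let $P\in\mathcal P$, $k\ge2$, and let $\delta>0$ be below a constant depending only on $P$. Among the $Q\in\mathcal P$ that agree with $P$ to order $k$ and satisfy $|dQ/dP-1|\le\delta$, the largest and smallest values of $\lambda^TV(Q)\lambda$ are*
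$$\lambda^TV(P)\lambda\pm\delta\,d_k(P,\lambda).$$
*Moreover, $d_k(P,\lambda)>0$ for some $\lambda$ if and only if $\kappa(\theta_P)>k$.*

## 3 Lower bounds for model-robust variance estimation

The first theorem shows that each additional derivative of the log-likelihood costs a factor $n$ in draws. Its lower bound uses a Cramér-type condition, RC2, which holds in all our examples. Recall that two sequences of laws are mutually contiguous if the same sequences of events have vanishing probability under both.

**Theorem 3.1.** *Let $k\ge2$.*

*(i) Suppose $P,Q\in\mathcal P_\theta$ agree to order $k$ and RC2 holds at $(\theta,k)$. If $N=O(n^{k-1})$, the laws of $D_n$ under $P$ and $Q$ are mutually contiguous. The same is true along any subsequence.*

*(ii) If $N/n^{k-2}\to\infty$, there is a rule that is consistent at every $P\in\mathcal P$ with $\kappa(\theta_P)\le k$.*

**Corollary 3.2.** *Suppose $\mathcal P_\theta$ is nonempty and RC2 holds at $(\theta,k)$ for all $k$.*

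*(a) If $3\le\kappa(\theta)<\infty$, a rule consistent throughout $\mathcal P_\theta$ exists if and only if $N/n^{\kappa(\theta)-2}\to\infty$. If $\kappa(\theta)=2$, any $N\to\infty$ suffices.*

*(b) If $\kappa(\theta)=\infty$, no such rule exists unless $\log N/\log n\to\infty$.*

The failure occurs at a fixed distribution and affects coverage. Suppose $N=O(n^{k-1})$ and $\hat V$ is consistent at $P$, which may be correctly specified. Let $v=\lambda^TV(P)\lambda>0$, and take the maximizing $Q$ in Proposition 2.1. By contiguity, $\hat V\to V(P)$ under $Q$ too. If $\hat d$ is asymptotically normal with the sandwich variance, the interval $\lambda^T\hat d\pm z(\lambda^T\hat V\lambda/n)^{1/2}$ therefore has limiting coverage under $Q$ equal to
$$2\Phi\Big(z\sqrt{v/\{v+\delta d_k(P,\lambda)\}}\Big)-1.$$

One might hope to obtain a small order by choosing a convenient link or error distribution. The next theorem rules this out.

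**Theorem 3.3.** *Let $Z=(X,Y)$ and $X=(1,U)$, where $U\in\mathbb R^d$, $d\ge2$, has a Lebesgue density given $Y$. Let $A=Y$ and*
$$\ell_\theta(Z)=g(X^T\theta,Y),$$
*where $g(\cdot,y)$ is real-analytic on $\mathbb R$ for each $y$. If $P\in\mathcal P$ and the slope part of $\theta_P$ is nonzero, then $\kappa(\theta_P)=\infty$. More precisely, $d_k(P,\lambda)>0$ for all $k$ whenever $H_P^{-1}\lambda$ is outside the plane spanned by $\theta_P$ and $(1,0,\dots,0)$.*

*Consequently, a rule that uses polynomially many draws and is consistent at $P$ is inconsistent at some $Q$ with $dQ/dP$ uniformly as close to one as we please.*

The theorem covers linear regression with known variance, Poisson regression and exponential proportional hazards models. It also covers logit, probit and Student-$t$ regression with fixed scale and degrees of freedom. Since the rule may use all the outcomes, the bound applies in particular to classical losses.

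Analyticity on the whole line matters. For Bernoulli outcomes with the identity link, $\dot\ell\dot\ell^T=-\ddot\ell$, so the order is two.

## 4 Examples

Here $\Theta$ is compact, and $P_0$ belongs to the working model with an interior parameter $\theta_0$. In the regression examples $X=(1,U)$, where $U\in\mathbb R^d$, $d\ge1$, is bounded and has a bounded Lebesgue density. We now take $A=X$. Dependence on the design alone is natural, since the covariates are ancillary in the working model.

### 4.1 Binary regression with three links

Let the working model be $\Pr(Y=1\mid X)=F(X^T\theta)$.

**Theorem 4.1.** *Suppose the slope part of $\theta_0$ is nonzero.*

*(a) If $F$ is the $t_2$ distribution function, then $\kappa\equiv2$, and any $N\to\infty$ suffices for consistency throughout $\mathcal P$.*

*(b) If $F$ is the standard normal distribution function, then $\kappa(\theta_0)=\infty$, and no polynomial $N$ suffices on $\mathcal P_{\theta_0}$.*

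*(c) If $F$ is logistic, there are constants $0<c<C$ such that no rule with $N\le e^{cn}$ is consistent throughout $\mathcal P_{\theta_0}$, while with $N\ge e^{Cn}$ some rule is consistent throughout $\mathcal P$. The lower bound also holds for Poisson regression with the log link.*

In case (a) the outcomes can be removed from the loss explicitly. Let $\mathcal I_n(\theta)$ be the model's total expected information given the covariates, and consider
$$L(\theta;d,W,\Sigma)=\log|W|+(\theta-d)^TW^{-1}(\theta-d)+\|\Sigma-3W\mathcal I_n(d)W+2W\|^2.$$
The first two terms are Li and Rice's inference loss. By their Proposition 2.1, $\hat d$ and $\hat W$ are the posterior mean and variance. The Bayes rule for $\Sigma$ is then
$$\hat\Sigma=3\hat W\mathcal I_n(\hat d)\hat W-2\hat W.$$
Since $n\hat W\to H_P^{-1}$, identity (5) below gives $n\hat\Sigma\to V(P)$.

### 4.2 Linear regression of any prescribed order

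Fix an integer $k\ge2$. Let $Y=X^T\theta+e$, where $e$ has the log-concave density proportional to $\exp\{-\int_0^e\psi\}$ and
$$\psi(e)=2\{1+\exp(-e)\}^{-(k-1)}-1.$$
The case $k=2$ gives logistic errors.

**Proposition 4.2.** *This model has $\kappa\equiv k$ and satisfies RC2. Thus, for $k\ge3$, consistency throughout $\mathcal P$ is possible exactly when $N/n^{k-2}\to\infty$.*

### 4.3 The Cauchy location model

Infinite order says that some error remains at every polynomial $N$. We can determine its size for $\ell_\theta(z)=-\log\{1+(z-\theta)^2\}$, with $\theta_0=0$ and $A$ constant.

**Theorem 4.3.** *For $k\ge2$, $d_k(P_0,1)\asymp(\log k)^{-2}$. Moreover, for each sufficiently small $\delta>0$ there are constants $0<c<C$ with the following property. For every $\gamma\ge2$, some rule using $\lfloor n^\gamma\rfloor$ draws satisfies*
$$|\hat V-V(P)|\le C(\log\gamma)^{-2}+o_P(1)\quad\text{whenever }|dP/dP_0-1|\le\delta,$$
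*and no such rule satisfies this with $c$ in place of $C$.*

An error of $\varepsilon$ therefore costs $n^{\exp\{\Theta(\varepsilon^{-1/2})\}}$ draws.

## 5 Discussion

For the regression models of Theorem 3.3, Li and Rice's use of the data in the loss cannot be avoided with polynomially many draws. Allowing the loss to use the design helps for some models, but logistic regression still needs exponentially many.

The lower bounds concern independent draws. They do not apply to a Bayes rule evaluated with unlimited precision, or to an analyst who can evaluate the likelihood. Also, $d_k>0$ does not imply that $d_k$ is large. We have found its rate of decay only for the Cauchy model, and the exact cost for the probit link remains open. Theorem 3.3 makes no claim about models with a single continuous covariate.

---

# Supplementary Material

Constants $c,C>0$ and random variables $K_n=O_P(1)$ may change from line to line. We write $E_0$ for $E_{P_0}$. Conditions RC1 and RC2 are stated in Section B.

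## A Proof of Theorems

### A.1 Proof of Proposition 2.1

The space $\mathcal J_k(\theta_P)$ is closed in $L^1(P)$, being the sum of a closed subspace and a finite-dimensional one. So $d_k(P,\lambda)=0$ for all $\lambda$ exactly when it contains every quadratic form in the score. This proves the last claim.

Each admissible $Q$ has the form $dQ=(1+\delta f)\,dP$, where $|f|\le1$ and $f$ annihilates $\mathcal J_k(\theta_P)$. Conversely, any such $f$ defines a distribution with the same expected score and Hessian at $\theta_P$. This point remains the unique maximizer. In the concave case that is immediate. In the compact case it holds for small $\delta$, because $E_Q\ell_\theta-E_P\ell_\theta$ and its first two derivatives are uniformly $O(\delta)$. Hence
$$\lambda^T\{V(Q)-V(P)\}\lambda=\delta E_P\{f\,(\lambda^TH_P^{-1}\dot\ell_{\theta_P})^2\}.$$
By the Hahn–Banach theorem the maximum is $\delta d_k(P,\lambda)$ and is attained. Replacing $f$ by $-f$ gives the minimum. ∎

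### A.2 Two lemmas

Write $u=\sqrt n(\theta-\theta_P)$ and $\Lambda_n(\theta)=\sum_i\{\ell_\theta(Z_i)-\ell_{\theta_P}(Z_i)\}$.

**Lemma A.1.** *Under $P\in\mathcal P$, for all $t\ge0$,*
$$\Pi_n(|u|>t)\le K_n\exp\{-c\min(t^2,n)\}.$$
*On each bounded set, the reciprocal of the posterior density of $u$ is uniformly $O_P(1)$.*

*Proof.* Apply the central limit theorem to the score and the uniform law of large numbers to the Hessian. With probability tending to one,
$$-K_n|u|-C|u|^2\le\Lambda_n\le K_n|u|-c|u|^2$$
on a small fixed ball about $\theta_P$. Outside that ball $\Lambda_n\le-cn$, by concavity or by uniform convergence on compact $\Theta$. Thus $n^{p/2}\int e^{\Lambda_n}\pi$ and its reciprocal are $O_P(1)$. Both claims follow from the displayed bounds. ∎

Let $T\in\mathbb R^m$ be as in RC2, with $r$ integer-valued coordinates, and put $S_n=\sum_iT(Z_i)$. Let $\Xi_n$ be independent noise with independent, centred uniform coordinates. The first $r$ have range of length one, and the others have range of length $e^{-\beta n}$.

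**Lemma A.2.** *Suppose $P,Q\in\mathcal P$ give $A$ the same law and $E_PT=E_QT$. For sufficiently small $\beta>0$, the laws of*
$$W_n=(A_1,\dots,A_n,S_n+\Xi_n)$$
*under $P$ and $Q$ are mutually contiguous.*

*Proof.* Put $\mu_P(A)=E_P(T\mid A)$ and $\Gamma_P=E_P\mathrm{Var}_P(T\mid A)$. The function $\rho(\xi)=E_P|E_P(e^{i\xi^TT}\mid A)|^2$ is the characteristic function of a centred vector with variance $2\Gamma_P$. It is periodic with respect to $\mathbb L=2\pi\mathbb Z^r\times\{0\}$.

By RC2, $\Gamma_P$ is nonsingular. So for some $\delta\in(0,1)$ we have $\rho(\xi)\le e^{-c|\xi|^2}$ when $|\xi|\le\delta$. Also $\rho\le\rho_*<1$ at distance at least $\delta$ from $\mathbb L$.

Let $f_n$ be the density, given $A_1,\dots,A_n$, of
$$n^{-1/2}\Big\{S_n+\Xi_n-\sum_i\mu_P(A_i)\Big\},$$
and let $\hat f_n$ be its Fourier transform. The conditional Lindeberg condition holds in probability, so $\hat f_n(s)\to\exp(-s^T\Gamma_Ps/2)$ in probability for each $s$. If $\omega_n$ is the characteristic function of $\Xi_n$, then
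$$E|\hat f_n(s)|^2=(\rho^n\omega_n^2)(s/\sqrt n).$$
We bound the integral of this over $|s|>M$, according to the position of $\xi=s/\sqrt n$.

- Points at distance at least $\delta$ from $\mathbb L$ contribute at most $n^{m/2}\rho_*^n(2\pi)^me^{\beta(m-r)n}$. This tends to zero for small $\beta$.
- Points within $\delta$ of the origin contribute at most $\int_{|s|>M}e^{-c|s|^2}ds$.
- For the other lattice points, use $\sum_{l\in\mathbb Z}\mathrm{sinc}^2(x+\pi l)=1$, where $\mathrm{sinc}\,x=\sin x/x$. This gives $\sum_{l\in\mathbb L\setminus\{0\}}\omega_n^2(\xi+l)\le|\xi|^2$. Their contribution is at most $n^{-1}\int|s|^2e^{-c|s|^2}ds$.

Let $n\to\infty$ and then $M\to\infty$. By Plancherel's theorem, $f_n$ converges in $L^2$, in probability, to the $N(0,\Gamma_P)$ density. Since these are probability densities, the convergence also holds in $L^1$.

Apply the same argument to $Q$. The conditional law of the same standardized vector is then approximated in total variation by $N(\Delta_n,\Gamma_Q)$, where
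$$\Delta_n=n^{-1/2}\sum_i\{\mu_Q(A_i)-\mu_P(A_i)\}.$$
The summands have mean zero and finite variance, so $\Delta_n=O_P(1)$. The law of the $A_i$ is common to $P$ and $Q$. Finally, $N(0,\Gamma_P)$ and $N(\Delta,\Gamma_Q)$ are mutually absolutely continuous, uniformly for bounded $\Delta$. Contiguity follows. ∎

### A.3 Proof of Theorem 3.1(i)

**Step 1: a surrogate posterior.** Let $B_n=\{|u|\le\log n\}$ and $\Pi_n^B=\Pi_n(\cdot\mid B_n)$. By Lemma A.1, $N\Pi_n(B_n^c)\to0$ in probability. We may therefore take the draws from $\Pi_n^B$.

The degree-$k$ Taylor polynomial of $\Lambda_n$ at $\theta_P$ depends on the data only through the $A_i$ and $S_n$, and is affine in $S_n$. Round the first $r$ coordinates of $S_n+\Xi_n$ to integers, obtaining $\tilde S_n=S_n+O(e^{-\beta n})$. Substitute $\tilde S_n$ into the Taylor polynomial and call the result $\tilde\Lambda_n$.

Let $\tilde\Pi_n$ have density proportional to $\pi e^{\tilde\Lambda_n}$ on $B_n$. It is the same function of $W_n$ under $P$ and $Q$. Under either distribution, $r_n=\tilde\Lambda_n-\Lambda_n$ satisfies
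$$|r_n|\le K_nn^{-(k-1)/2}|u|^{k+1}+Ce^{-\beta n}\quad\text{on }B_n.$$
With Lemma A.1 and $N=O(n^{k-1})$, this gives
$$\sup_{B_n}|r_n|=o_P(1),\qquad N\int r_n^2\,d\Pi_n^B=O_P(1).\tag{1}$$

**Step 2: comparison of the draws.** When $\sup|r_n|\le1$, the two chi-squared divergences between $\tilde\Pi_n$ and $\Pi_n^B$ are
$$\frac{\int e^{2r_n}d\Pi_n^B}{(\int e^{r_n}d\Pi_n^B)^2}-1\quad\text{and}\quad\int e^{r_n}d\Pi_n^B\int e^{-r_n}d\Pi_n^B-1.$$
Both are at most $C\int r_n^2\,d\Pi_n^B$. By (1), both divergences between the $N$-fold products are $O_P(1)$.

Take any sequence of events for $D_n$. Let $x_n$ and $y_n$ be their probabilities given the data and noise, with draws from $\Pi_n^B$ and $\tilde\Pi_n$ respectively. The Cauchy–Schwarz inequality gives $x_n^2\le K_ny_n$ and $y_n^2\le K_nx_n$. So, under each of $P$ and $Q$, $x_n\to0$ in probability if and only if $y_n\to0$ in probability.

Now $y_n$ is a function of $W_n$. By Lemma A.2, it tends to zero under $P$ if and only if it does so under $Q$. This proves contiguity. Every step applies along a subsequence. ∎

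### A.4 Proof of Theorem 3.1(ii) and Corollary 3.2

**Step 1: estimating derivatives.** By Lemma A.1, $\vartheta_1-\theta_P=O_P(n^{-1/2})$. Put $v=\sqrt n(\theta-\vartheta_1)$ and $M_n(\theta)=n^{-1}\sum_i\ell_\theta(Z_i)$. All multi-indices below satisfy $1\le|\alpha|\le k$.

On $|v|\le1$, the posterior density divided by $\pi$ is proportional to
$$\exp\Big\{\sum_\alpha b_\alpha v^\alpha+O_P(n^{-(k-1)/2})\Big\},\qquad b_\alpha=\frac{n^{1-|\alpha|/2}\,\partial^\alpha M_n(\vartheta_1)}{\alpha!}=O_P(1).$$
Let $\Psi(b)=\log\int_{|v|\le1}\exp(\sum b_\alpha v^\alpha)\,dv$. Its Hessian is positive definite, so $\nabla\Psi$ is a diffeomorphism onto an open set.

Average $v^\alpha$ over those draws $\vartheta_2,\dots,\vartheta_N$ that satisfy $|v|\le1$, with weights proportional to $1/\pi(\vartheta_j)$. By Lemma A.1 this ball has posterior mass bounded away from zero in probability. The vector of averages is therefore
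$$\nabla\Psi(b)+O_P(N^{-1/2}+n^{-(k-1)/2}).$$
Invert $\nabla\Psi$ to obtain $\hat b$, taking $\hat b=0$ if this is undefined. Then
$$\hat m_\alpha:=\alpha!\,n^{|\alpha|/2-1}\hat b_\alpha=E_P\partial^\alpha\ell_{\theta_P}+O_P\{(n^{k-2}/N)^{1/2}+n^{-1/2}\}.\tag{2}$$
In particular, $H_P$ is estimated consistently.

**Step 2: estimating the score variance.** Let $R_\theta=(\partial^\alpha\ell_\theta)_\alpha$, and let $s_\theta$ be an entry of $\dot\ell_\theta\dot\ell_\theta^T$. By RC1, the functions
$$\Gamma(\theta)=E_0\mathrm{Var}_0(R_\theta\mid A),\qquad\nu(\theta)=E_0\mathrm{Cov}_0(R_\theta,s_\theta\mid A)$$
are locally Lipschitz. If $\kappa(\theta_P)\le k$, then $\nu(\theta_P)$ is in the range of $\Gamma(\theta_P)$. With $c^*=\Gamma(\theta_P)^+\nu(\theta_P)$, the difference $s_{\theta_P}-c^{*T}R_{\theta_P}$ is a function of $A$.

Put $c_n(\theta)=\{\Gamma(\theta)+n^{-1/4}I\}^{-1}\nu(\theta)$. Then $c_n(\theta_P)\to c^*$, and the Lipschitz bounds give $c_n(\vartheta_1)-c_n(\theta_P)=O_P(n^{-1/4})$. By (2) and the uniform law of large numbers,
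$$c_n(\vartheta_1)^T\hat m+\frac1n\sum_iE_0\{s_\theta-c_n(\theta)^TR_\theta\mid A=A_i\}\Big|_{\theta=\vartheta_1}\longrightarrow E_Ps_{\theta_P}$$
in probability. Combining these estimates proves (ii).

Sufficiency in Corollary 3.2 follows. If its condition on $N$ fails, then along a subsequence $N=O(n^{k-1})$ for some $2\le k<\kappa(\theta)$. Proposition 2.1 gives $P,Q\in\mathcal P_\theta$ that agree to order $k$ and have different sandwich variances. By part (i), no rule is consistent at both. ∎

### A.5 Proof of Theorem 3.3

Put $t=X^T\theta_P$ and $w=X^TH_P^{-1}\lambda$. By hypothesis $1,t,w$ are linearly independent affine functions of $U$. So $(t,w)$ can be completed to affine coordinates on $\mathbb R^d$. Primes will denote derivatives in $t$.

If $d_k(P,\lambda)=0$, then almost surely
$$w^2g'(t,Y)^2=b(Y)+\sum_{j=1}^kp_j(U)\,g^{(j)}(t,Y),$$
where $p_j$ is a polynomial of degree at most $j$. For almost every $y$, this holds on a set of $U$ of positive Lebesgue measure, and hence everywhere by analyticity. Fix such a $y$, set the remaining coordinates to zero, and compare coefficients of $w^2$. We obtain
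$$(g')^2=\sum_{j=2}^kq_j(t)\,g^{(j)}\quad\text{on }\mathbb R,\qquad\deg q_j\le j-2.\tag{3}$$

We show that every solution of (3) is constant. Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $R\ge1$ put $\zeta_R(t)=\chi(t/R)^{2k}$. Then $|\zeta_R^{(l)}|\le CR^{-l}\zeta_R^{1/2}$ for $0\le l\le k$. Also $|q_j^{(l)}|\le CR^{j-2-l}$ on $[-2R,2R]$. By Leibniz's rule,
$$|(q_j\zeta_R)^{(j-1)}|\le CR^{-1}\zeta_R^{1/2}.$$
Multiply (3) by $\zeta_R$ and integrate the $j$th term by parts $j-1$ times. This gives
$$I_R:=\int(g')^2\zeta_R\le\frac CR\int_{-2R}^{2R}|g'|\,\zeta_R^{1/2}\le CR^{-1/2}I_R^{1/2}.$$
Thus $I_R\le C/R$, and letting $R\to\infty$ gives $g'\equiv0$.

This holds for almost every $y$, so $H_P=0$, a contradiction. An admissible $\lambda$ exists because $p=d+1\ge3$. The final assertion follows from Lemma B.1(a), Proposition 2.1 and Theorem 3.1(i). ∎

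## B Regularity Conditions

**RC1.** The set $\Theta$ is convex, and $\theta\mapsto\ell_\theta(z)$ is infinitely differentiable on an open set containing it. For every compact $K\subset\Theta$ and every multi-index $\alpha$, including zero,
$$E_0\sup_{\theta\in K}|\partial^\alpha\ell_\theta|^4<\infty.$$
Either $\Theta$ is compact or $\ell_\theta(z)$ is concave in $\theta$. The prior is proper, with a density that is continuous and positive on the interior of $\Theta$.

**RC2 at $(\theta,k)$.** There is a square-integrable vector $T\in\mathbb R^m$ whose entries, together with the integrable functions of $A$, span $\mathcal J_k(\theta)$. Its first $r\ge0$ entries are integer-valued. For every $\delta>0$, the function $\rho(\xi)=E_0|E_0(e^{i\xi^TT}\mid A)|^2$ satisfies
$$\sup\{\rho(\xi):\xi\in[-\pi,\pi]^r\times\mathbb R^{m-r},\ |\xi|\ge\delta\}<1.$$

Let $\tilde Z$ be a conditionally independent copy of $Z$ given $A$, and write $\tilde T=T(\tilde Z)$. Then
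$$1-\rho(\xi)=E_0[1-\cos\{\xi^T(T-\tilde T)\}].\tag{4}$$
Under $P\in\mathcal P$, the law of $(Z,\tilde Z)$ has density bounded below relative to its law under $P_0$. So RC2 holds under every $P\in\mathcal P$ if it holds under $P_0$.

**Lemma B.1.** *RC2 holds for all $(\theta,k)$ in each of the following cases.*

*(a) $Z=(A,B)$, where $B$ has a Lebesgue density given $A$, and each $\partial^\alpha\ell_\theta$ is real-analytic in $B$ on its whole Euclidean space.*

*(b) $A=X=(1,U)$, where $U$ has a Lebesgue density, and $\ell_\theta=Y\eta(X^T\theta)-b(X^T\theta)$ with $\eta$ real-analytic on $\mathbb R$. Here $Y$ is integer-valued, and $p_y(X)=P_0(Y=y\mid X)>0$ for $y=0,1$.*

*Proof.* (a) Choose $T$ from the derivatives as a basis modulo functions of $A$, with $r=0$. For $\omega\ne0$, the gradient $\nabla_B(\omega^TT)$ is nonzero with positive probability. Otherwise analyticity would make $\omega^TT$ a function of $A$.

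By induction on the dimension of their span, the $B$-derivatives of $T$ at $Z_1,\dots,Z_m$ span $\mathbb R^m$ with positive probability. On that event, $(B_1,\dots,B_m)\mapsto\sum_iT(A_i,B_i)$ is a submersion. Hence the law of $\sum_{i\le m}(T_i-\tilde T_i)$ has a nonzero absolutely continuous part.

Its characteristic function is $\rho^m$. So $\rho(\xi)<1$ for $\xi\ne0$, and $\limsup_{|\xi|\to\infty}\rho(\xi)<1$ by the Riemann–Lebesgue lemma. Continuity completes the proof.

(b) Take $T=Yv(X)$, where $v$ is a basis for the span of the functions $X^\alpha\eta^{(|\alpha|)}(X^T\theta)$. If that span contains the constants, let $v_1=1$ and $r=1$. Otherwise let $r=0$. The remaining entries $v''$ are linearly independent modulo constants. Split $\xi=(\xi',\xi'')$ accordingly.

By (4),
$$1-\rho(\xi)\ge c\,E_*\{1-\cos(\xi^Tv)\},$$
where $E_*$ weights the law of $X$ proportionally to $p_0p_1$. The argument in (a) shows that $|E_*\exp(i\xi''^Tv'')|$ is bounded away from one when $\xi''$ is bounded away from zero. If instead $\xi''$ is sufficiently small and $|\xi|\ge\delta$, then $\delta/2\le|\xi'|\le\pi$ and $E_*\cos(\xi^Tv)$ is close to $\cos\xi'\le\cos(\delta/2)$. ∎

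## C Proof of Results in Section 4

RC1 follows from compactness, bounded covariates and the moments of the working models. RC2 follows from Lemma B.1(b) in Section 4.1 and from Lemma B.1(a) in Sections 4.2 and 4.3.

### C.1 Results in Section 4.1

Write $t=X^T\theta$ and $\ell_\theta=g(t,Y)$.

**(a)** Put $\eta=\mathrm{logit}\,F$ and $\iota=(\eta')^2F(1-F)$, the information weight. Then
$$g'=\eta'(Y-F),\qquad g''=\eta''(Y-F)-\iota.$$
For the $t_2$ distribution, $F'=\{2F(1-F)\}^{3/2}$. It follows that $\eta''=\tfrac12(1-2F)(\eta')^2$. Since $(Y-F)^2=(Y-F)(1-2F)+F(1-F)$, we obtain
$$\dot\ell_\theta\dot\ell_\theta^T=2\ddot\ell_\theta+3\iota(t)XX^T.\tag{5}$$
Thus $\kappa\equiv2$, and Theorem 3.1(ii) applies.

**(b)** Suppose $(\theta_0^T\dot\ell_{\theta_0})^2=t^2(g')^2$ belongs to $\mathcal J_k(\theta_0)$. Subtract the resulting identities for $Y=0$ and $Y=1$, and extend to all $U$ by analyticity. Restrict $U$ to a line along which $t$ varies. With $G=\log\Phi$ and $\tilde G=\log(1-\Phi)$, we obtain
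$$t^2(G')^2-\sum_{j=1}^kp_j(t)G^{(j)}=t^2(\tilde G')^2-\sum_{j=1}^kp_j(t)\tilde G^{(j)},\qquad\deg p_j\le j.$$
Both sides extend meromorphically to $\mathbb C$.

The entire function $\Phi$ has infinitely many zeros. Otherwise Hadamard's theorem would express it as a polynomial times the exponential of a quadratic, which is incompatible with its limits at $\pm\infty$. The zeros are simple because $\Phi'$ never vanishes.

At each zero the right side is regular, while $G^{(j)}$ has a pole of exact order $j$. A polynomial that vanishes at all these points is zero. Comparing poles in decreasing order therefore gives $p_j=0$ for $j\ge3$, and then $p_2=-t^2$.

Since $(G')^2+G''=-tG'$, the left side is now $-(t^3+p_1)G'$. This forces $p_1=-t^3$, contradicting $\deg p_1\le1$. Corollary 3.2(b) completes the proof.

**(c), lower bound.** For the logit and Poisson models, $\mathcal J_k$ is spanned by $T=YX$ and the functions of $X$, for every $k$. The squared intercept score is $(Y-\mu)^2$, where $\mu$ is the model mean.

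For Poisson outcomes this is not affine in $Y$. For binary outcomes it equals $Y(1-2\mu)+\mu^2$, and $1-2\mu$ is not affine in $U$. In both cases $\kappa(\theta_0)=\infty$. Proposition 2.1 gives $Q$ that agrees with $P_0$ to order two, with $V(Q)\ne V(P_0)$.

Repeat Section A.3 with $B_n=\Theta$, substituting $\tilde S_n$ into the exact log-likelihood. Now $r_n=(\theta-\theta_0)^T(\tilde S_n-S_n)=O(e^{-\beta n})$, so (1) holds for $N\le e^{2\beta n}$. Contiguity follows, and no rule is consistent at both distributions.

**(c), upper bound.** The first covariate $U_{i1}$ has a bounded density. Thus each nonzero $\sigma\in\{-1,0,1\}^n$ satisfies
$$P\Big(\Big|\sum_i\sigma_iU_{i1}\Big|\le4^{-n}\Big)\le C4^{-n}.$$
By a union bound, with probability tending to one, any two outcome vectors give values of $S_n$ whose difference $\Delta$ has $|\Delta|\ge4^{-n}$.

The two corresponding posterior densities $f,f'$ have log-ratio $\theta^T\Delta+\text{const}$. Both exceed $e^{-Cn}$ on a fixed cube inside $\Theta$. Since $|f-f'|\ge\min(f,f')|\log(f/f')|$, their total variation distance is at least $e^{-C_1n}$, where $C_1$ does not depend on $P$.

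Their Hellinger affinity is therefore at most $\exp(-e^{-2C_1n}/2)$. Choose the outcome vector that maximizes the likelihood of the $N$ draws. It is wrong with probability at most $2^n\exp(-Ne^{-2C_1n}/2)$, which vanishes for $N\ge e^{3C_1n}$. The ordinary sandwich estimate can then be computed from the recovered data. ∎

### C.2 Results in Section 4.2

Put $a=k-1$, $s=\{1+\exp(-e)\}^{-1}$ and $D=d/de$. Then $Ds^j=j(s^j-s^{j+1})$, so $s^{j+1}=(1-D/j)s^j$. Consequently
$$\psi^2=1+4(s^{2a}-s^a)=1+2\Big\{\prod_{j=a}^{2a-1}(1-D/j)-1\Big\}\psi.$$
This expresses $\psi^2-1$ as a linear combination of $\psi',\dots,\psi^{(a)}$.

We have $\partial^\alpha\ell_\theta=(-1)^{|\alpha|-1}X^\alpha\psi^{(|\alpha|-1)}$. Because $X$ contains an intercept, every entry of $XX^T\psi^{(j)}$, $j\ge1$, is up to sign a derivative of order $j+1$. Hence $\kappa\le a+1=k$.

If $k\ge3$, then for fixed $X$ every element of $\mathcal J_{k-1}$ is a polynomial in $s$ of degree at most $a+k-2=2a-1$. The squared intercept score $\psi^2$ has degree $2a$. So $\kappa=k$, and Theorem 3.1(ii) and Corollary 3.2 finish the proof. ∎

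### C.3 Results in Section 4.3

Put $w=1/(Z+i)$. At $\theta=0$ we have $\partial^j\ell=2(j-1)!\,\mathrm{Re}\,w^j$ and $H_{P_0}=1/2$. Hence
$$(H_{P_0}^{-1}\dot\ell_0)^2=8\,\mathrm{Re}\,w^2+\frac8{1+Z^2}.$$
Writing $d_k=d_k(P_0,1)$, it follows that
$$d_k=8\inf_qE_0|e_q(Z)|,\qquad e_q(x)=\mathrm{Re}\,q\Big(\frac1{x+i}\Big)-\frac1{1+x^2},$$
where $q$ ranges over real polynomials of degree at most $k$.

We use Bernstein's growth inequality. If a polynomial of degree at most $m$ is bounded by $M$ on a disc, it is bounded by $MR^m$ on the concentric disc with $R\ge1$ times the radius.

**Step 1: lower bound on $d_k$.** Let $\varepsilon=E_0|e_q|$, $L=8+4\log k$ and $\eta=\varepsilon L^2$. We show $\eta\ge c$, and may suppose $\eta\le1$.

The function $F(z)=q\{1/(z+i)\}-i/(z+i)$ is bounded and analytic in the upper half-plane, with real part $e_q$ on $\mathbb R$. The Schwarz integral formula gives
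$$F'(z)=\frac1{\pi i}\int\frac{e_q(x)}{(x-z)^2}\,dx.$$
Put $s=z+i$. When $\mathrm{Im}\,s\ge2$, we have $|x+i|/|x-z|\le3|s|/\mathrm{Im}\,s$ for all real $x$. Also $F'(z)=-s^{-2}\{q'(1/s)-i\}$. Together with complex conjugation, this yields
$$|q'(1/s)\mp i|\le J(s):=\frac{9\varepsilon|s|^4}{(\mathrm{Im}\,s)^2}\qquad\text{for }\pm\mathrm{Im}\,s\ge2.\tag{6}$$
Set $G(s)=1+q'(1/s)^2$. Then $|G|\le J(J+2)$ for $|\mathrm{Im}\,s|\ge2$, while $G\ge1$ on the positive real axis.

By (6), $q'$ is bounded by an absolute constant on the disc $\{1/s:|s-3i|\le1\}$. The growth inequality gives $|G(s)|\le C^k$ for $|s|\ge1$.

Consider the half-strip $\mathrm{Re}\,s\ge1$, $|\mathrm{Im}\,s|\le2$. The bounded analytic function $G(s)/s^8$ has modulus at most $C$ on its horizontal sides and at most $C^k$ on its vertical side. In the half-strip, $\mathrm{Re}\,e^{-s/2}\ge e^{-\mathrm{Re}\,s/2}\cos1$. The maximum principle therefore gives
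$$\log|G(s)/s^8|\le C+Ck\,\mathrm{Re}\,e^{-s/2}.$$
So $|G(s)|\le C|s|^8$ on the part of the half-strip where $\mathrm{Re}\,s\ge2\log k$.

Now take the circle $s=L+(L/2)e^{i\phi}$, on which $\mathrm{Re}\,s\ge2\log k$.

- Where $|\mathrm{Im}\,s|\ge2$, (6) gives $|G|\le C\eta/\sin^4\phi$. This covers at least two thirds of the circle, since $L\ge8$.
- Elsewhere $L<4/|\sin\phi|$, so $|G|\le CL^8\le C/\sin^8\phi$.

Since $\log|\sin\phi|$ is integrable and $\log|G|$ is subharmonic,
$$0\le\log G(L)\le C+\tfrac23\log\eta.$$
Thus $\eta\ge c$, and $d_k\ge c(\log k)^{-2}$.

**Step 2: upper bound on $d_k$.** Let $L\ge2$ now be an integer, and $s=x+i$. We have $1/(1+x^2)=\mathrm{Re}(i/s)$ and $i/s=(2/\pi)\int_0^\infty(\tau^2-s^2)^{-1}d\tau$. Define
$$f_L(s)=\frac2\pi\int_0^L\frac{d\tau}{\tau^2-s^2}+\frac2{\pi L}.$$
Direct integration gives
$$\frac is-f_L(s)=\frac{2s^2}{\pi L^3}\,h(s/L),\qquad h(\sigma)=\frac1{\sigma^2}\Big\{\frac1{2\sigma}\log\frac{1+\sigma}{1-\sigma}-1\Big\}.$$
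In the upper half-plane, $h$ is bounded near zero, has logarithmic singularities at $\pm1$, and is $O(|\sigma|^{-2})$ at infinity. So $\int|h(x+iy)|\,dx$ is bounded for $0<y\le1$. The Cauchy density is $1/(\pi|s|^2)$, and therefore $E_0|i/s-f_L(s)|\le CL^{-2}$.

We approximate $f_L$ by Runge's method of moving poles. Let $K=\{|\mathrm{Im}\,s|\ge1\}$. Suppose $f$ is a real polynomial of degree at most $m$ in $1/(s-\tau)$, with $\tau$ real and $|f|\le2$ on $K$. This variable maps $\{\mathrm{Im}\,s\ge1\}$ onto the disc $|w+i/2|\le1/2$, less the origin. The growth inequality gives $|f|\le2\cdot9^m$ for $|s-\tau|\ge1/4$.

For real $\tau'$ with $|\tau'-\tau|\le1/4$, expand $f$ in powers of $1/(s-\tau')$. Cauchy's estimates on $|s-\tau'|=1/2$ show that truncation at degree $5m$ has error at most $2\cdot9^m2^{-5m}\le2\cdot3^{-m}$ on $K$. The coefficients remain real.

Start from $f=1/(s-\tau)$, $|\tau|\le L$, with $m=L$. At most $4L$ such steps move the pole to zero. The total error is at most $3^{1-L}$, which also preserves the bound $|f|\le2$. The final degree is at most $L5^{4L}$.

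Since $(\tau^2-s^2)^{-1}=-(s-\tau)^{-1}(s+\tau)^{-1}$, we may multiply two such approximations and integrate over $\tau$. On $K$, $f_L$ is then within $CL3^{-L}$ of a real polynomial in $1/s$ of degree at most $2L5^{4L}$. Hence $d_k\le CL^{-2}$ whenever $k\ge2L5^{4L}$. This proves $d_k\le C(\log k)^{-2}$.

**Step 3: estimation error.** Take $k=\lceil\gamma\rceil+1$, so that $k-2<\gamma\le k-1$ and $\log k\asymp\log\gamma$.

Proposition 2.1 supplies two distributions with $|dP/dP_0-1|\le\delta$ that agree to order $k$ and have variances $V(P_0)\pm\delta d_k$. By Theorem 3.1(i), no rule has limiting error below $\delta d_k$ at both. Step 1 gives the lower bound.

For the upper bound, write
$$\dot\ell_0^2=c_0+\sum_{j=1}^kc_j\,\partial^j\ell_0+e,\qquad E_0|e|\le d_k.$$
Estimate $E_P\dot\ell_{\theta_P}^2$ by $c_0+\sum_jc_j\hat m_j$, and $H_P$ by $-\hat m_2$. By (2) and translation invariance, the first estimate has limiting error $|E_Pe(Z-\theta_P)|$.

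For small $\delta$, every $P$ with $|dP/dP_0-1|\le\delta$ belongs to $\mathcal P$ and has $H_P\ge1/4$. The density of $Z-\theta_P$ is at most a fixed multiple of the Cauchy density, since $\Theta$ is compact. The limiting error in $V(P)$ is therefore at most $Cd_k$, and Step 2 completes the proof. ∎
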